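\documentclass[12pt]{article}
\usepackage{fullpage,bm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\KK}{\mathbf{K}}
\newcommand{\KKbar}{\overline{\mathbf{K}}{}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\jac}{\mathrm{Jac}}
\newcommand{\f}{{\bm f}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bc}{{\bm c}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\balpha}{{\bm\alpha}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Computing finite sets of critical points\\ of symmetric polynomials: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
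Let $f_1,\dots,f_s$ and $\phi$ be symmetric polynomials of degree at most $d$ in $n$ variables over a field of characteristic zero, with $s\le n$ and $d\ge2$. Assume that the set $W$ of common zeros of the $f_i$ at which the Jacobian matrix of $(f_1,\dots,f_s,\phi)$ has rank at most $s$ is finite. Faug\`ere, Labahn, Safey El Din, Schost and Vu showed that $W$ has at most $d^s\binom{n+d-1}{n}$ orbits, and that a randomized algorithm computes them in time polynomial in $d^s$, $\binom{n+d}{d}$ and $\binom{n}{s+1}$.

We give a short proof of this theorem from classical facts. We deform the Lagrange system into one whose solutions form a grid, and follow one solution per orbit. The bound above is then the number of orbits of a grid. The resulting Monte Carlo algorithm uses a number of field operations polynomial in $\binom{n+d}{d}$ alone.
\end{abstract}

\section{Introduction}

This paper is about the critical points of a symmetric polynomial under symmetric constraints, which arise in polynomial optimization and in real algebraic geometry. Let $\KK$ be a field of characteristic zero with algebraic closure $\KKbar$. Let $\f=(f_1,\dots,f_s)$ and $\phi$ be polynomials in $\KK[x_1,\dots,x_n]$, with $s\le n$, that are invariant under the symmetric group $\Sc_n$. We want to describe the $\Sc_n$-invariant set
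\[
W=\{\bxi\in\KKbar^n \mid \f(\bxi)=0,\ \operatorname{rank}\jac(\f,\phi)(\bxi)\le s\}.
\]
We assume throughout that $W$ is finite. The algebraic set $V(\f)$ may be singular, and the critical points may be degenerate.

An orbit can have $n!$ elements, so one stores a single point for each orbit. Faug\`ere, Labahn, Safey El Din, Schost and Vu~\cite{FLSSV} introduced a data structure that does this, the \emph{symmetric representation} (Definition~\ref{def:rep} below). For inputs of degree at most $d\ge2$, their main theorem gives a randomized algorithm that computes it in time polynomial in $d^s$, $\binom{n+d}{d}$ and $\binom{n}{s+1}$, with at most $d^s\binom{n+d-1}{n}$ points in the output.

Their proof works through the partitions of $n$ one by one. For each of them, divided differences turn the Jacobian matrix into a matrix of invariants, which is rewritten in elementary symmetric functions and passed to the weighted determinantal homotopy solver of~\cite{LSSV}. The resulting bounds are then summed over the partitions. Later work on hyperoctahedral invariants~\cite{Vu22} and on real root decision~\cite{LRSSV} builds on the same tools; see also the survey~\cite{RV}. The recent algorithm of~\cite{Vu26} concerns regular solutions of square systems, and so does not cover $W$. We know of no other proof of the theorem.

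We prove the following statement, which contains it.

\begin{theorem}\label{thm:main}
Let $\KK$ have characteristic zero, and let $s\le n$ and $d\ge2$. Let $f_1,\dots,f_s,\phi$ be $\Sc_n$-invariant polynomials of degree at most $d$ in $\KK[x_1,\dots,x_n]$ for which $W$ is finite.
\begin{itemize}
\item[(i)] The number of orbits of $W$, that is, the number of points in a symmetric representation of $W$, is at most $d^s\binom{n+d-1}{n}$.
\item[(ii)] There is a randomized algorithm that uses $\binom{n+d}{d}^{O(1)}$ operations in $\KK$ and returns a symmetric representation of a subset of $W$. With probability at least $3/4$, this subset is all of $W$.
\end{itemize}
\end{theorem}

The idea is as follows. With Lagrange multipliers $z_1,\dots,z_s$, critical points are described by $n+s$ equations of degree at most $d$ in $n+s$ unknowns. We deform these equations, keeping the symmetry, into a system whose solutions form the grid $\{0,\dots,d-1\}^{n+s}$. An orbit of this grid consists of a multiset of $n$ values for the $x_j$ and a list of $s$ values for the $z_i$. Hence there are exactly $d^s\binom{n+d-1}{n}$ orbits, which explains (i). For (ii) we use a second grid, with only one value for each multiplier, and lift one point of each orbit to a power series solution. The equations never have to be made invariant. We need no divided differences, no sum over partitions and no external solver.

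There is one obstacle, noted in the introduction of~\cite{LSSV}: an isolated solution of a determinantal system need not come from an isolated solution of the Lagrange system. We get around it by approaching $W$ from nearby smooth fibers of $\f$ (Lemma~\ref{lem:curve}).

The individual techniques are known, and our contribution is to combine them. Following one path per orbit comes from numerical continuation~\cite{Meravy,VC}, and symbolic deformation by Newton lifting is developed in~\cite{HKPSW}. Taking an extreme coefficient of a deformed eliminating polynomial is the principle of Canny's generalized characteristic polynomial~\cite{Canny}. Safey El Din~\cite{Safey} used Lagrange systems on nearby fibers in the case of one equation, and the Eagon--Northcott bound plays the same role in~\cite{HSSV} as it does here. Our second grid amounts to Courant's quadratic penalty~\cite{Courant}. The formula for gradients in terms of power sums is standard (see for instance~\cite{LRSSV}). Finally, we sort orbits by squarefree factorization and dynamic evaluation~\cite{D5}, as is done in~\cite{FLSSV}; we include the argument.

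\paragraph{Standard facts.}
Polynomials are given in dense form, and we count arithmetic operations and zero tests. Linear algebra, polynomial arithmetic in a bounded number of variables, gcds in one or two variables, squarefree factorization and Chinese remaindering all take deterministic polynomial time~\cite{GG}. We also use the following facts, the first four over an algebraically closed field of characteristic zero. A component always means an irreducible component.
\begin{itemize}
\item[(F1)] Adding $k$ equations to an irreducible variety $Y$ leaves only components of dimension at least $\dim Y-k$ (Krull; see~\cite{Eisenbud}). The maximal minors of a $p\times q$ polynomial matrix, $p\le q$, define a set whose components have codimension at most $q-p+1$~\cite{EN}.
\item[(F2)] Let $Y$ be irreducible of dimension at least $k$, with a morphism to affine $k$-space. If some fiber has an isolated point, then $\dim Y=k$ and the morphism is dominant. This follows from the theorem on the dimension of fibers~\cite{Eisenbud}.
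\item[(F3)] Define the degree of an algebraic set as the sum of the degrees of all its components. The zero set of $k$ polynomials of degree at most $e$, with $e\ge1$, has degree at most $e^k$ (B\'ezout's inequality). Taking the closure of a linear projection does not increase the degree. A proper algebraic subset of degree at most $D$ lies in the zero set of a nonzero polynomial of degree at most $D$. See~\cite{Heintz}.
\item[(F4)] The image under $\f$ of the set where $\jac(\f)$ has rank less than $s$ is not Zariski dense in affine $s$-space (Sard; see~\cite[III.10.6]{Hartshorne}).
\item[(F5)] Let $A$ be a commutative ring, $\bm h$ a square polynomial system over $A[[t_1,\dots,t_k]]$, and $\mathfrak m=\langle t_1,\dots,t_k\rangle$. Suppose that $\bm h\bmod\mathfrak m$ has a zero $\balpha$ over $A$ with invertible Jacobian matrix $J$. Then $\bm h$ has a unique zero congruent to $\balpha$ modulo $\mathfrak m$ (Hensel; see~\cite[Chapter~7]{Eisenbud}). Starting from $\balpha$, we obtain it modulo $\mathfrak m^{\delta+1}$ after $\delta$ steps $\bx\leftarrow\bx-J^{-1}\bm h(\bx)$.
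\end{itemize}

Section~\ref{sec:orbits} reduces the problem to finding one bivariate polynomial. Section~\ref{sec:algo} constructs this polynomial, proves part (i) and states the algorithm. Section~\ref{sec:cost} proves part (ii), and Section~\ref{sec:end} lists some remaining questions.

\section{Orbits and univariate polynomials}\label{sec:orbits}

\subsection{Symmetric representations}

The orbits of $\Sc_n$ in $\KKbar^n$ correspond bijectively to the monic polynomials of degree $n$, through
\[
\bxi\longmapsto\pi_\bxi(X)=(X-\xi_1)\cdots(X-\xi_n).
\]
Write the squarefree factorization of $\pi_\bxi$ as
\begin{equation}\label{eq:sqf}
\pi_\bxi=Q_1^{n_1}\cdots Q_r^{n_r},\qquad
Q_i=X^{\ell_i}-\varepsilon_{i,1}X^{\ell_i-1}+\cdots+(-1)^{\ell_i}\varepsilon_{i,\ell_i},
\end{equation}
with $0<n_1<\cdots<n_r$ and the $Q_i$ nonconstant, squarefree and pairwise coprime. The \emph{type} of $\bxi$ is the partition $\lambda=(n_1^{\ell_1}\cdots n_r^{\ell_r})$ of $n$, of length $\ell=\ell_1+\cdots+\ell_r$. We put $E(\bxi)=(\varepsilon_{1,1},\dots,\varepsilon_{r,\ell_r})\in\KKbar^\ell$. Thus $\varepsilon_{i,k}$ is the $k$th elementary symmetric function of the values that occur exactly $n_i$ times in $\bxi$. Together, $\lambda$ and $E(\bxi)$ determine the orbit.

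A \emph{zero-dimensional parametrization} of a finite set $Y\subset\KKbar^\ell$ is given by a squarefree $q\in\KK[y]$, polynomials $v_1,\dots,v_\ell\in\KK[y]$ of smaller degree, and $\mu\in\KK^\ell$, such that
\[
Y=\{(v_1(\tau),\dots,v_\ell(\tau))\mid q(\tau)=0\}
\quad\text{and}\quad
\mu_1v_1+\cdots+\mu_\ell v_\ell\equiv y \bmod q.
\]

\begin{definition}[\cite{FLSSV}]\label{def:rep}
Let $U\subset\KKbar^n$ be finite, $\Sc_n$-invariant and defined over $\KK$. A \emph{symmetric representation} of $U$ lists each type $\lambda$ that occurs in $U$, together with a zero-dimensional parametrization of
$U'_\lambda=\{E(\bxi)\mid \bxi\in U\text{ has type }\lambda\}$.
\end{definition}

\subsection{A single orbit: the {\sf Test\_Orbit} algorithm}

\begin{lemma}\label{lem:test}
There is an algorithm {\sf Test\_Orbit} which, given $\f$, $\phi$ and the coefficients of $\pi_\bxi$ for some $\bxi\in\KKbar^n$, decides whether $\bxi\in W$ and returns the type of $\bxi$ and $E(\bxi)$. It is deterministic and uses $\binom{n+d}{d}^{O(1)}$ field operations and zero tests.
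\end{lemma}

\begin{proof}
The type and $E(\bxi)$ are read from~\eqref{eq:sqf}. Let $p_k=x_1^k+\cdots+x_n^k$, let $m=\min(n,d)$, and put $\bm p=(p_1,\dots,p_m)$. Each $g$ among $f_1,\dots,f_s,\phi$ is a linear combination $G(\bm p)$ of the products $p_1^{k_1}\cdots p_m^{k_m}$ that have degree at most $d$ in $\bx$. There are at most $\binom{n+d}{d}$ such products, so we find $G$ by expanding them and solving a linear system.

Newton's identities give $\bm p(\bxi)$ from $\pi_\bxi$, so we can test whether $\f(\bxi)=0$. By the chain rule,
\[
\frac{\partial g}{\partial x_j}(\bxi)=h_g(\xi_j),
\quad\text{where}\quad
h_g(X)=\sum_{k=1}^m k\,\frac{\partial G}{\partial p_k}(\bm p(\bxi))\,X^{k-1}.
\]
A polynomial vanishes at all the $\xi_j$ exactly when $Q_1\cdots Q_r$ divides it. The rows of $\jac(\f,\phi)(\bxi)$ are therefore linearly dependent if and only if the $s+1$ remainders $h_g\bmod Q_1\cdots Q_r$ are. Gaussian elimination decides this.
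\end{proof}

\subsection{Many orbits: the {\sf Extract} algorithm}

We call a nonzero polynomial $R\in\KK[X,T]$ an \emph{eliminant} of $W$ if
\[
R(X,\pi_\bxi(X))=0\quad\text{for all }\bxi\in W.
\]
Distinct orbits then give distinct roots $T=\pi_\bxi$ of $R$ in $\KKbar[X]$, so $W$ has at most $\deg_TR$ orbits. An eliminant also lets us compute the orbits.

\begin{lemma}\label{lem:extract}
There is a deterministic algorithm {\sf Extract} which, given $\f$, $\phi$ and a nonzero $R\in\KK[X,T]$ of degree at most $D$, returns a symmetric representation of a set $U\subset W$ in time polynomial in $D$ and $\binom{n+d}{d}$. If $R$ is an eliminant of $W$, then $U=W$.
\end{lemma}

\begin{proof}
\emph{Candidates.} Divide $R$ by $\gcd(R,\partial R/\partial T)$; its roots in $\KKbar[X]$ do not change. If $R$ is now constant, return the empty list. Otherwise the resultant of $R$ and $\partial R/\partial T$ with respect to $T$ is nonzero, of degree at most $2D^2$. We can thus find $\theta\in\{0,\dots,2D^2\}$ for which $q(y)=R(\theta,y)$ is nonconstant and squarefree.

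Let $A=\KK[y]/\langle q\rangle$. Since $q'$ is invertible in $A$, (F5) gives a root $T=\rho$ of $R$ in $A[[X-\theta]]$ with constant term $y$. Compute
\[
\Pi=(X-\theta)^n+\big(\rho\bmod (X-\theta)^n\big)\in A[X].
\]
At each root $\tau$ of $q$, this specializes to a monic polynomial $\Pi_\tau$ of degree $n$. These are pairwise distinct, because $\Pi_\tau(\theta)=\tau$. If $\pi_\bxi$ is a root of $R$, then $\tau=\pi_\bxi(\theta)$ is a root of $q$, and uniqueness in (F5) gives $\Pi_\tau=\pi_\bxi$. Let $U$ be the set of all $\bxi\in W$ for which $\pi_\bxi$ is one of the $\Pi_\tau$. Then $U=W$ when $R$ is an eliminant.

\emph{Sorting.} Run {\sf Test\_Orbit} on $\Pi$ over $A$, with a zero test before every division. To test an element $v$, split $q$ into $\gcd(q,v)$ and its cofactor. As $q$ is squarefree, $v$ is zero modulo the first factor and invertible modulo the second. Continue separately modulo each nonconstant factor. There are at most $D$ branches in all, and each reproduces the run of {\sf Test\_Orbit} on $\Pi_\tau$ for every root $\tau$ of its modulus.

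\emph{Output.} Merge the accepting branches of each type $\lambda$ by Chinese remaindering. This gives a factor $q_\lambda$ of $q$, say of degree $e$, and a vector $(w_1,\dots,w_\ell)$ over $\KK[y]/\langle q_\lambda\rangle$ whose values at the roots of $q_\lambda$ are the $e$ distinct points of $U'_\lambda$. For all but at most $\ell e^2$ integers $k$, the element $w=\sum_i k^{i-1}w_i$ takes distinct values at these roots. Equivalently, $1,w,\dots,w^{e-1}$ is a basis of $\KK[y]/\langle q_\lambda\rangle$. Find such a $k$ by trial. Writing $w^e,w_1,\dots,w_\ell$ in this basis gives a parametrization of $U'_\lambda$ with $\mu=(1,k,\dots,k^{\ell-1})$.
\end{proof}

\section{An algorithm for the critical points}\label{sec:algo}

It remains to construct an eliminant of small degree, and to compute one.

\subsection{Describing $W$ by Lagrange multipliers}

Let $B\subset\KKbar^s$ be the Zariski closure of $\{\f(\bx)\mid\operatorname{rank}\jac(\f)(\bx)<s\}$. We call $\bc\in\KK^s$ \emph{admissible} if $\bc\notin B$. Such vectors exist by (F4), since $\KK$ is infinite. Put $L=\phi+z_1f_1+\cdots+z_sf_s$, and consider the Lagrange system in the unknowns $(\bx,\bz)$, with a parameter $u$:
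\begin{equation}\label{eq:lagrange}
\frac{\partial L}{\partial x_j}=0\quad(1\le j\le n),
\qquad
f_i-uc_i=0\quad(1\le i\le s).
\end{equation}
The next example shows why we do not simply take $u=0$.

\begin{example}
Let $n=2$, $s=1$, $f_1=x_1^2+x_2^2$ and $c_1=1$. For both $\phi=x_1+x_2$ and $\phi=x_1x_2$, the set $W$ is the origin. In the first case the origin has no multiplier, and in the second every $z_1$ is a multiplier. Along the curve $x_1=x_2$, $2x_1^2=u$, however, the multiplier exists and is unique whenever $u\ne0$. It is $-1/(2x_1)$ in the first case and $-1/2$ in the second.
\end{example}

\begin{lemma}\label{lem:curve}
Let $\bc$ be admissible and $\bxi\in W$. There is an irreducible curve $C\subset\KKbar\times\KKbar^n$ through $(0,\bxi)$, on which $u$ is not constant, with the following property. For all but finitely many $(u_0,\bx_0)\in C$, the system~\eqref{eq:lagrange} with $u=u_0$ has an isolated solution of the form $(\bx_0,\bz_0)$.
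\end{lemma}

\begin{proof}
Let
\[
Y=\{(u,\bx)\mid \operatorname{rank}\jac(\f,\phi)(\bx)\le s,\ \f(\bx)=u\bc\}.
\]
By (F1), every component of $Y$ has dimension at least $(n+1)-(n-s)-s=1$; for $s=n$ the rank condition is vacuous and the same count applies. Let $C$ be a component through $(0,\bxi)$. Its fiber over $u=0$ lies in the finite set $\{0\}\times W$. By (F2), $C$ is a curve on which $u$ is not constant.

Since $\bc\notin B$, only finitely many $u$ satisfy $u\bc\in B$. So all but finitely many points $(u_0,\bx_0)$ of $C$ lie on no other component of $Y$ and satisfy $u_0\bc\notin B$. Such a point is isolated in $Y\cap\{u=u_0\}$. Moreover $\jac(\f)(\bx_0)$ has rank $s$, so there is exactly one $\bz_0$ for which $(\bx_0,\bz_0)$ solves~\eqref{eq:lagrange} with $u=u_0$. Every solution $(\bx,\bz)$ of that system has $(u_0,\bx)\in Y$, so $(\bx_0,\bz_0)$ is isolated.
\end{proof}

\subsection{Deforming to a grid}

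Let $P_a(X)=X(X-1)\cdots(X-a+1)$. With a new parameter $t$, consider the system
\begin{equation}\label{eq:deform}
P_a(x_j)=t\,\frac{\partial L}{\partial x_j}\quad(1\le j\le n),
\qquad
P_b(z_i)=t\,(f_i-uc_i)\quad(1\le i\le s).
\end{equation}
It defines a grid at $t=0$, and it becomes~\eqref{eq:lagrange} at $t=\infty$. The group $\Sc_n$ acts on $\bx$ and fixes $\bz$. Since $L$ and the $f_i$ are invariant, it permutes the equations, and hence the solutions.

From now on, $(a,b)$ is either $(d,d)$, which we use for counting, or $(2d,1)$, which we use for computing. In the second case $z_i=t(f_i-uc_i)$, so the system reduces to
\begin{equation}\label{eq:penalty}
P_{2d}(x_j)=t\,\frac{\partial\phi}{\partial x_j}
+t^2\sum_{i=1}^s(f_i-uc_i)\frac{\partial f_i}{\partial x_j}
\qquad(1\le j\le n).
\end{equation}
Let $\Omega$ be an algebraically closed field containing $\KK[[t,u]]$.

\begin{lemma}\label{lem:grid}
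For any $\bc\in\KK^s$, all solutions of~\eqref{eq:deform} in $\Omega^{n+s}$ have their coordinates in $\KK[[t,u]]$. Setting $t=u=0$ maps them bijectively onto $\{0,\dots,a-1\}^n\times\{0,\dots,b-1\}^s$. They form exactly $b^s\binom{n+a-1}{n}$ orbits.
\end{lemma}

\begin{proof}
The roots of $P_a$ and $P_b$ are simple. By (F5), each of the $a^nb^s$ grid points lifts to a solution over $\KK[[t,u]]$. The Jacobian determinant is nonzero at these solutions, so each is a component of the solution set over $\Omega$.

By (F3), there are at most $a^nb^s$ components. Indeed, for $(d,d)$ we have $n+s$ equations of degree at most $d$, and for $(2d,1)$ we have the $n$ equations~\eqref{eq:penalty} of degree $2d$. Hence there is no other solution. Setting $t=u=0$ commutes with $\Sc_n$, so the orbits correspond to those of the grid. There are $\binom{n+a-1}{n}$ multisets of $n$ elements of $\{0,\dots,a-1\}$, which gives the count.
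\end{proof}

Choose one solution $(\bx,\bz)$ in each orbit, and form the product
\begin{equation}\label{eq:chi}
\chi_{a,b}=\prod_{\text{orbits}}\big(T-\pi_\bx(X)\big)\in\Omega[X,T].
\end{equation}
The automorphisms of $\Omega$ over $\KK(t,u)$ permute the orbits, so they fix $\chi_{a,b}$. As the characteristic is zero, its coefficients lie in $\KK(t,u)$. We define three nonzero polynomials in turn:
\begin{itemize}
\item $\Phi\in\KK[t,u,X,T]$ is $\chi_{a,b}$ times the least common denominator of its coefficients;
\item $\Psi\in\KK[u,X,T]$ is the coefficient of the highest power of $t$ that occurs in $\Phi$;
\item $R_{a,b}\in\KK[X,T]$ is the coefficient of the lowest power of $u$ that occurs in $\Psi$.
\end{itemize}

\begin{proposition}\label{prop:elim}
If $\bc$ is admissible, then $R_{a,b}$ is an eliminant of $W$.
\end{proposition}

\begin{proof}
We first let $t$ go to infinity. Let $(\bx_0,\bz_0)$ be an isolated solution of~\eqref{eq:lagrange} with $u=u_0$. We claim that
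\begin{equation}\label{eq:claim}
\Psi(u_0,X,\pi_{\bx_0}(X))=0.
\end{equation}
In the space $\KKbar^{2+n+s}$ with coordinates $(\epsilon,u,\bx,\bz)$, consider the $n+s$ equations
\[
\epsilon P_a(x_j)=\frac{\partial L}{\partial x_j},\qquad \epsilon P_b(z_i)=f_i-uc_i.
\]
Let $S$ be a component of their zero set through $(0,u_0,\bx_0,\bz_0)$. By (F1) we have $\dim S\ge2$, and this point is isolated in its fiber over the $(\epsilon,u)$-plane. By (F2), $S$ is a surface that dominates the plane. Its function field is therefore an algebraic extension of the rational function field $\KK(\epsilon,u)$. It embeds into $\Omega$ over $\KK$, with $\epsilon\mapsto1/t$ and $u\mapsto u$.

This embedding sends the coordinate functions $(\bx,\bz)$ to a solution of~\eqref{eq:deform}. So by~\eqref{eq:chi}, the polynomial
\[
\epsilon^{\deg_t\Phi}\,\Phi(1/\epsilon,u,X,\pi_\bx(X))
\]
vanishes on $S$, identically in $X$. Evaluating at $(0,u_0,\bx_0,\bz_0)$ gives~\eqref{eq:claim}.

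We now let $u$ go to zero. Take $\bxi\in W$ and the curve $C$ of Lemma~\ref{lem:curve}. By~\eqref{eq:claim}, $\Psi(u,X,\pi_\bx(X))$ vanishes at all but finitely many points of $C$, and hence on $C$. The curve is irreducible and $u$ is not identically zero on it, so this remains true after we divide $\Psi$ by the largest possible power of $u$. Evaluating at $(0,\bxi)$ gives $R_{a,b}(X,\pi_\bxi(X))=0$.
\end{proof}

\begin{corollary}\label{cor:count}
The set $W$ has at most $d^s\binom{n+d-1}{n}$ orbits.
\end{corollary}

\begin{proof}
Take $\bc$ admissible. The number of orbits is at most $\deg_TR_{d,d}\le\deg_T\chi_{d,d}$, and the latter equals $d^s\binom{n+d-1}{n}$ by Lemma~\ref{lem:grid}.
\end{proof}

\subsection{The {\sf Critical\_Orbits} algorithm}

Algorithm~\ref{alg:main} computes $R_{2d,1}$ directly from its definition and passes it to {\sf Extract}. We write
\[
N=\binom{n+2d-1}{n}\qquad\text{and}\qquad\delta=3nN
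\]
for the number of factors of $\chi_{2d,1}$ and for the working precision.

\begin{algorithm}[ht]
\caption{${\sf Critical\_Orbits}(\f,\phi)$}\label{alg:main}
\medskip
{\bf Input:} $\Sc_n$-invariant $f_1,\dots,f_s,\phi$ of degree at most $d$, with $s\le n$ and $W$ finite.

\smallskip
{\bf Output:} with probability at least $3/4$, a symmetric representation of $W$.
\begin{enumerate}
\item Choose $\bc$ uniformly at random in $\{1,\dots,4d^{n+s}\}^s$.
\item\label{step:lift} For each integer vector $\balpha$ with $0\le\alpha_1\le\cdots\le\alpha_n<2d$, use (F5) to lift $\balpha$ to a solution $\bx_\balpha$ of~\eqref{eq:penalty} modulo $\langle t,u\rangle^{\delta+1}$.
\item\label{step:prod} Compute $\Phi=\prod_\balpha\big(T-\pi_{\bx_\balpha}(X)\big)\bmod\langle t,u\rangle^{\delta+1}$.
\item\label{step:coeff} Let $\Psi$ be the leading coefficient of $\Phi$ in $t$, and $R$ the lowest nonzero coefficient of $\Psi$ in $u$.
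\item Return ${\sf Extract}(\f,\phi,R)$.
\end{enumerate}
\end{algorithm}

\section{Cost of the {\sf Critical\_Orbits} algorithm}\label{sec:cost}

\subsection{Precision and probability of success}

\begin{lemma}\label{lem:precision}
For any $\bc\in\KK^s$, the coefficients of $\chi_{2d,1}$ are polynomials in $\KK[t,u]$ of total degree at most $\delta$.
\end{lemma}

\begin{proof}
Take an ultrametric absolute value on $\KK(t,u)$ that is trivial on $\KK$, and extend it to $\Omega$. Put $\beta=\max(1,|t|,|u|)$. Let $\bx$ solve~\eqref{eq:penalty}, and let $M=|x_j|$ be the largest absolute value of its coordinates. The right-hand side of~\eqref{eq:penalty} has degree at most $2d-1$ in $\bx$ and at most $3$ in $(t,u)$. So if $M>1$, then
\[
M^{2d}=|P_{2d}(x_j)|\le\beta^3M^{2d-1}.
\]
Thus $M\le\beta^3$ in all cases. Each coefficient $\gamma\in\KK(t,u)$ of $\chi_{2d,1}$ is an integer polynomial of degree at most $nN$ in the coordinates of the solutions. Hence $|\gamma|\le\beta^{\delta}$.

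For an irreducible $p\in\KK[t,u]$, the absolute value $2^{-\operatorname{ord}_p}$ has $\beta=1$, so $p$ does not divide the denominator of $\gamma$. Therefore $\gamma$ is a polynomial. The absolute value $2^{\deg}$ has $\beta=2$, so $\deg\gamma\le\delta$.
\end{proof}

\begin{lemma}\label{lem:proba}
A uniformly random $\bc\in\{1,\dots,4d^{n+s}\}^s$ is admissible with probability at least $3/4$.
\end{lemma}

\begin{proof}
The $n+s$ equations $\bz\cdot\jac(\f)(\bx)=0$ and $\f(\bx)=\bm y$ have degree at most $d$ in $(\bx,\bz,\bm y)$. Keep the components of their zero set on which $\bz$ is not identically zero. The closure of their projection to the $\bm y$-space is $B$. By (F3) and (F4), a nonzero polynomial of degree at most $d^{n+s}$ vanishes on $B$. By the Schwartz--Zippel lemma~\cite[Lemma~6.44]{GG}, it vanishes at $\bc$ with probability at most $d^{n+s}/(4d^{n+s})=1/4$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm:main}}

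Part (i) is Corollary~\ref{cor:count}. For part (ii), Lemma~\ref{lem:grid} shows that Step~\ref{step:lift} lifts exactly one solution from each orbit. By Lemma~\ref{lem:precision}, the truncation in Step~\ref{step:prod} loses nothing. Hence $\Phi=\chi_{2d,1}$, and Step~\ref{step:coeff} yields $R=R_{2d,1}$. By Lemma~\ref{lem:extract}, the output always represents a subset of $W$. By Proposition~\ref{prop:elim} it represents $W$ whenever $\bc$ is admissible, and by Lemma~\ref{lem:proba} this has probability at least $3/4$.

For the cost, note that $n$, $s$ and $d$ are at most $\binom{n+d}{d}$, and that
\[
N\le\prod_{k=1}^n\Big(1+\frac{2d}{k}\Big)\le\prod_{k=1}^n\Big(1+\frac dk\Big)^2=\binom{n+d}{d}^2.
\]
The entries of $\bc$ have $O(n\log d)$ bits. Step~\ref{step:lift} performs $N\delta$ iterations. Each evaluates $P_{2d}$, the $f_i$ and the first derivatives of $\f$ and $\phi$ at bivariate series truncated in degree $\delta$. Step~\ref{step:prod} performs $O(nN)$ multiplications of polynomials in four variables, of degree $O(nN)$. Finally $\deg R\le nN$, so Lemma~\ref{lem:extract} applies with $D=nN$. Every step therefore takes $\binom{n+d}{d}^{O(1)}$ operations in $\KK$. \qed

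\section{Conclusion and further questions}\label{sec:end}

One deformation of the Lagrange system, used with two choices of degrees, gives both halves of the main theorem of~\cite{FLSSV}. The factors $d^s$ and $\binom{n}{s+1}$ do not appear in the resulting runtime. Since the algorithm never returns a false point, running it $k$ times and keeping the largest output reduces the probability of failure to at most $4^{-k}$.

We have not optimized the exponent in the runtime, and we have not implemented the algorithm. Beyond its main theorem, the paper~\cite{FLSSV} gives explicit exponents and finer bounds for each partition, which we do not reprove. It would be interesting to know whether a start system that is linear in the multipliers recovers those bounds as simply. Another question is whether an admissible $\bc$, our only random choice, can be found deterministically within the same runtime.

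\end{document}
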